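# How Many Rounds Does Two-Sided Self Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Daumé's hints framework, two tasks supervise each other through a constraint on their outputs. His analysis pays a quadratic price when the hints are predicted labels rather than true ones. We determine how far such a price can be reduced, assuming finite concept classes, conditionally independent views and label probabilities bounded away from zero.

Let the constraint reject each wrong label with probability at least $\gamma$, let the classes have log-size $d\gg\log(1/\gamma)$, and give each task $\Theta(d)$ labeled examples. Suppose the two learners exchange subexponentially many bits in a fixed number $R$ of rounds. Then small constant error takes $\Theta(d\,\gamma^{-1-1/(2^R-1)})$ unlabeled examples in the worst case, against $\Theta(d/\gamma)$ with true hints. This follows from matching upper and lower bounds on the minimax error as a function of both sample sizes.

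## 1 Introduction

A constraint between two tasks lets the labels of one act as hints for the other. Daumé (2008) considers a one-sided setting, where the hints are true labels, and a two-sided setting, where they come from a second learner. His two-sided requirement is the square of his one-sided requirement. We ask whether this squaring is necessary.

Consider two tasks with labels $\{0,1,2\}$ and the constraint that their labels differ. The table gives the distribution of either label given the other, for a small $\gamma$.

| | other is 0 | other is 1 | other is 2 |
|---|---|---|---|
| **label 0** | $0$ | $1/2$ | $1/2$ |
| **label 1** | $1-\gamma$ | $0$ | $\gamma$ |
| **label 2** | $1-\gamma$ | $\gamma$ | $0$ |

How many hints does it take to tell 1 from 2? With true hints, about $1/\gamma$. Now suppose the other learner reports 1% of its 0s as 1, and another 1% as 2. We must then distinguish a frequency near $0.01$ from one near $0.01+\gamma$, which takes order $1/\gamma^2$ hints.

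However, the mistake responsible, confusing 0 with a nonzero label, is easy to detect from the hints. The learners can repair it in one round and use the cleaner hints in the next.

This behavior is general: the mistakes that most damage the hints are the easiest to repair. With more labels, though, they can be nested so that each round repairs only one layer. For fixed $R$, $\Theta(d)$ labeled examples and small constant error, the worst-case unlabeled sample sizes are as follows.

| 1 round | 2 rounds | 3 rounds | $R$ rounds | one-sided |
|---|---|---|---|---|
| $d/\gamma^{2}$ | $d/\gamma^{4/3}$ | $d/\gamma^{8/7}$ | $d/\gamma^{1+1/(2^R-1)}$ | $d/\gamma$ |

These results assume finite classes of log-size $d$, conditionally independent views and no rare labels. The lower bound covers all separately trained learners that exchange subexponentially many bits, whatever filtering, weighting or confidence scores they use.

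Section 2 gives background. Section 3 sets up the model, explains why we measure a constraint by $\gamma$ instead of Daumé's "discrimination," and states the results. Section 4 discusses related techniques and limitations.

## 2 Background

Co-training (Blum and Mitchell, 1998) has two learners label data for each other on a single task. Its analyses give sufficient conditions for success, such as conditional independence (Dasgupta et al., 2001) or expansion (Balcan et al., 2004). Wang and Zhou (2017) study its progress over rounds. Daumé (2008) replaces agreement by compatibility between two different tasks.

One-sided learning with hints is a case of partial-label learning: each hint defines a set of labels containing the true one. In that literature, $1-\gamma$ is the ambiguity degree (Cour et al., 2011), and sample bounds linear in $1/\gamma$ are known (Liu and Dietterich, 2014). Wang et al. (2020) treat more general indirect supervision.

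Balcan et al. (2013) and Wang et al. (2023) give guarantees for several classifiers coupled by constraints. The latter analyze risk minimization over all the classifiers jointly. Self training avoids this joint search by retraining each model separately. To our knowledge, the unlabeled sample cost of doing so with a given number of rounds was not known.

## 3 Model

A *problem* consists of two finite classes $C_i$ of functions $\mathcal X_i\to\mathcal Y_i$ and a constraint $\chi:\mathcal Y_1\times\mathcal Y_2\to\{0,1\}$. We assume $\ln|C_i|\le d$ and write $K=\max_i|\mathcal Y_i|$. An *instance* consists of targets $f_i\in C_i$ and a distribution of examples $(X_1,X_2)$. We call $X_i$ a view and write $Y_i=f_i(X_i)$.

**Definition 1.** An instance is *$(\gamma,\pi)$-admissible* if:

1. $\chi(Y_1,Y_2)=1$ almost surely;
2. $X_1-Y_1-Y_2-X_2$ is a Markov chain;
3. every label has probability at least $\pi$;
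4. $\Pr[\chi(Y_1,y')=0\mid Y_2=y]\ge\gamma$ for all $y'\ne y$, and likewise with the tasks exchanged.

Condition 1 is Daumé's correctness. Condition 2 is the two-task form of Blum and Mitchell's independence. Condition 3 implies $K\le1/\pi$.

Condition 4 replaces Daumé's discrimination, $1/\Pr[\chi(f_1,h^0)=1]$ for an initial predictor $h^0$. Both $1/\gamma$ and discrimination are meant to count unlabeled examples per useful hint, but discrimination can be large for useless hints.

For example, let $f_2=(f_1,c)$, where $f_1$ is binary and $c$ is a balanced binary concept on independent features. Let $\chi$ check the first coordinate, and let $\Pr[f_1=0]=\delta<1/2$. Suppose $h^0$ gets $c$ right 90% of the time on each class, and independently predicts first coordinate 1 only on a mass-$\delta$ part of $\{f_1=1\}$. Every prediction of $h^0$ raises the probability of the predicted label, and the discrimination is $1/(2\delta)$. Yet the hints say nothing about $c$. We therefore do not rely on the discrimination-based theorems.

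The data are $n$ examples labeled for task 1, another $n$ labeled for task 2, and $m$ unlabeled examples, all independent. Throughout,
$$\tau=\frac dm,\qquad \lambda=\frac{d}{n\ln(en/d)} .$$

> **Running Example.** In the introduction, $\chi(y_1,y_2)=1$ exactly when $y_1\ne y_2$. With conditionally independent views and $\gamma\le1/4$, the instance is $(\gamma,1/4)$-admissible.

### 3.1 One-sided Learning with Hints

Suppose a learner is told the other task's true label on all $m$ unlabeled examples. A concept with error $\epsilon$ violates a random hint with probability at least $\gamma\epsilon$. By a union bound, with high probability every concept consistent with the labels and hints has error $O(\epsilon_\infty)$, where
$$\epsilon_\infty=\min\Big\{\frac dn,\ \frac\tau\gamma\Big\}.$$
This standard bound is our benchmark.

### 3.2 Two-sided Learning with Hints

**Definition 2.** In an *$R$-round protocol*, learner $i$ sees view $i$ of every example and the labels given for task $i$. In each round, the learners simultaneously send each other messages of prescribed lengths. After round $R$, learner $i$ outputs any function $h_i:\mathcal X_i\to\mathcal Y_i$. Computation, private randomness and shared randomness are unrestricted.

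Running Daumé's two-sided algorithm for $R$ iterations on the two views is such a protocol, with predicted labels as messages. So are its variants that use confidence scores or grow the unlabeled pool gradually.

Our upper bound uses the following protocol. Set $\zeta=40d/n$ and $\eta_0=2\zeta/\ln(1/\zeta)$. Learner $i$ proceeds as follows.

1. Draw $t$ uniformly from $\{0,\dots,n-1\}$. Let the concepts consistent with the first $t$ labeled examples vote, and let $h_i^0$ be their plurality vote. Let $G_i$ be the set of views on which the winner's share is at least $1-\sqrt\zeta$.
2. Shortlist each $h\in C_i$ that fits all $n$ labels and for which the event $\{x_i\in G_i,\ h(x_i)\neq h_i^0(x_i)\}$ has frequency at most $40\eta_0$ in the unlabeled data.
3. For $r=1,\dots,R$:
   - For each unlabeled example, send $h_i^{r-1}(x_i)$ if $x_i\in G_i$, and $\bot$ otherwise.
   - Let $h_i^r$ be the shortlisted concept whose predictions have the largest empirical mutual information with the received symbols.

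The protocol sends $O(Rm\log(K+1))$ bits.

### 3.3 Analysis

We show that the optimal error after $R$ rounds is
$$\epsilon_R=\min\Big\{\frac dn,\ \ \frac\tau\gamma+\lambda\,\frac{\tau^{\,2-2^{1-R}}}{\gamma^2}\Big\}.$$
The last term is the cost of using predicted hints. Proofs are in Appendix A, and "poly" always denotes a universal polynomial.

**Theorem 1 (lower bound).** *Let $R\ge1$, $\pi=1/(2R+2)$, $0<\gamma\le\pi$ and $m,n\ge d\ge45(R+1)^2$. There is a problem with $R+2$ labels per task and the constraint $y_1\neq y_2$ for which the following hold.*

*(a) For every $R$-round protocol sending at most $e^{d/(4R+4)}$ bits, there is a $(\gamma,\pi)$-admissible instance on which, with probability at least $1/2$, $h_1$ has error at least $\epsilon_R/\mathrm{poly}(R)$.*

*(b) With $\epsilon_\infty$ in place of $\epsilon_R$, this holds even if communication is unlimited and learner 1 is told $Y_2$ for every example.*

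**Theorem 2 (upper bound).** *Let $d\ge5$, $n\ge2560d/\pi^2$ and $d\le m\le e^d$. On every $(\gamma,\pi)$-admissible instance of every problem, with probability at least $3/4$, the protocol of Section 3.2 has error at most $\mathrm{poly}(1/\pi)\,\epsilon_R$ on both tasks, for all $R\ge1$. On the same event, the errors are at most $\mathrm{poly}(1/\pi)\,\epsilon_\infty$ whenever*
$$R\ge\min\{2K,\ 1+\log_2\log_2(2/\gamma)\}.$$

Take $\pi=1/(2R+2)$ and let $d$ be at least a large constant times $R\ln m$, so that our protocol meets the communication limit. In their common range, the theorems then determine the minimax error up to a factor $\mathrm{poly}(R)$. There is no logarithmic gap in $d$, $m$, $n$ or $\gamma$.

The proof of Theorem 2 tracks how much a learner's mistakes matter to the other task. Write $\mathrm{Hel}(P,Q)=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$.

**Definition 3.** For a label $y$ of either task, let $P_y$ be the conditional law of the other task's label, and let $\Gamma(y,y')=\mathrm{Hel}(P_y,P_{y'})$. The *harm* of $g:\mathcal X_i\to\mathcal Y_i\cup\{\bot\}$ is $\mathbb E\,\Gamma(Y_i,g(X_i))$, where $\Gamma(y,\bot)=0$.

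Up to factors depending on $\pi$, a round turns harm $\Delta$ into at most $\tau+\sqrt{\tau\Delta}$. Iterating the square root produces the exponent $2^{-R}$.

> **Running Example.** Confusing 0 with 1 has $\Gamma=\Theta(1)$, while confusing 1 with 2 has $\Gamma=2\gamma$. A round that removes only the first kind of mistake may leave accuracy almost unchanged and still make the hints far more useful.

**Corollary 1.** *Fix $R$ and $\pi=1/(2R+2)$. Let $n=Ad$ for a large enough constant $A$, and fix a small enough constant $\epsilon>0$. Let $\gamma\le\pi$ and $d\ge C\ln(1/\gamma)$, with $C=C(R,A,\epsilon)$ large enough. For $R$-round protocols within the communication limit of Theorem 1, the worst-case unlabeled sample size for error $\epsilon$ with probability $3/4$ on $(\gamma,\pi)$-admissible instances is*
$$\Theta\big(d\,\gamma^{-1-1/(2^R-1)}\big).$$

Both round counts in Theorem 2 are close to optimal. For fixed $K\ge3$, $2K$ rounds reach the one-sided rate, while $K-2$ rounds can lose a power of $1/\gamma$. If the number of labels may grow and $R\le(1-a)\log_2\log_2(1/\gamma)$ for a fixed $a>0$, the loss $\gamma^{-1/(2^R-1)}/\mathrm{poly}(R)$ from Theorem 1 exceeds every power of $\log(1/\gamma)$.

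In language tasks both learners usually see the whole sentence, and what is separate is their training routines. The lower bound survives this change.

**Corollary 2.** *Suppose both learners see all the data, but $C_i$ is known only to learner $i$, and the protocol must handle every pair of classes of log-size at most $d$. Then the bound of Theorem 1(a) still holds for some pair of classes.*

Theorem 2 also holds in this setting, since learner $i$ uses only $C_i$.

## 4 Discussion

In this model, the quadratic price of two-sided learning is unavoidable with one round and disappears with a few more. Our protocol never evaluates $\chi$. Its analysis uses the constraint only through $\Gamma(y,y')\ge\gamma$, so it also covers soft relationships between tasks that have this separation.

Several ingredients come from earlier work. Maximizing mutual information between views goes back to Becker and Hinton (1992); see also McAllester (2018). Abstaining on close votes follows Freund et al. (2004). The Hellinger analysis of maximum likelihood is classical (Wong and Shen, 1995).

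The lower bound draws on pointer chasing (Nisan and Wigderson, 1993), information complexity (Bar-Yossef et al., 2004), and planted correlated coordinates (Dagan and Shamir, 2018). Kane et al. (2019) trade rounds against communication when examples are split between parties. Auddy et al. (2026) separate interactive from non-interactive regression when features are split under privacy constraints. The exponent $2-2^{1-R}$ also appears in batched bandits (Perchet et al., 2016). The new parts here are the nested label distribution of Appendix A.1 and Lemma 3, which shows that no admissible distribution is essentially harder.

Our protocol enumerates each class, so we make no claim about running time. The factor $\mathrm{poly}(1/\pi)$ is large if whole tag sequences are treated as labels. A per-token version of the tradeoff remains open, as does a version with dependent views.

## A Proofs

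Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

**The labels.** Let $J=R+1$ and use labels $\{0,\dots,J\}$. Take parameters $1=t_0\ge t_1\ge\dots\ge t_R=2J\gamma$. Define symmetric weights with zero diagonal by
$$w(a,b)=\frac{t_{\min(a,b)}}J\quad(a\ne b;\ a,b\ge1),\qquad w(0,b)=2-s_b\quad(b\ge1),$$
where $s_b=\sum_{a\ge1}w(a,b)\in[0,1]$. The total weight $S$ lies in $[3J,4J]$.

Let $P=w/S$ be the joint law of the labels. Its marginal has $p_b=2/S\ge1/(2J)$ for $b\ge1$, and $p_0\in[1/3,1/2]$. Given either label, each different value of the other has probability at least $t_R/(2J)=\gamma$.

Put $L(a,b)=P(a,b)/(p_ap_b)$. For distinct $a,b\ge1$,
$$L(a,b)=\frac S{4J}\,t_{\min(a,b)},\qquad L(a,0)=\frac{2-s_a}{2p_0}\ge1.$$
Let $1\le r\le R$ and $a,a'\ge r$. Then $|s_a-s_{a'}|\le t_r$, and hence
$$|L(a,b)-L(a',b)|\le2t_r\ \text{ for all }b,\qquad L(a,b)\ge\tfrac34t_{r-1}\ \text{ for }b<r.\tag{1}$$

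**The views.** Let $N=\lfloor e^{d/J}\rfloor$. Then $\ln N\ge d/(2J)$, so the protocol in part (a) sends at most $\sqrt N$ bits. For $0\le j\le R$, put $q_j=p_j/(p_j+\dots+p_J)$. We have $q_j\ge2/(3J)$ and $q_R=1/2$.

A view consists of a *header* $(z_0,\dots,z_R,\phi)$ and bits $u_{j,l}$, for layers $0\le j\le R$ and positions $l\in[N]$. Its law $\mu$ has parameters $\theta,\beta\le1/2$. The header has independent entries $z_j\sim\mathrm{Ber}(q_j)$ and $\phi\sim\mathrm{Ber}(\beta)$. Given the header, the other bits are independent:

- For $j<R$, $u_{j,l}$ is a fresh $\mathrm{Ber}(q_j)$ bit with probability $\theta$, and equals $z_j$ otherwise.
- The bit $u_{R,l}$ is a fresh fair bit if $\phi=1$, and equals $z_R$ otherwise.

For $k=(k_0,\dots,k_R)\in[N]^J$, let $f_k$ output the least $j$ with $u_{j,k_j}=1$, or $J$ if there is none. Both classes consist of these $N^J\le e^d$ concepts. Under $\mu$, each $f_k$ has law $p$.

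From now on, primes refer to learner 2. Choose targets $k,k'$ independently and uniformly. Give $(X,X')$ density $L(f_k(X),f_{k'}(X'))$ with respect to $\mu\otimes\mu$. This instance is $(\gamma,1/(2J))$-admissible, and each view has marginal $\mu$.

Suppose $k_R\ne\tilde k_R$. The event $\{\phi=1,\ f_k\ge R\}$ has probability at least $\beta/J$. On it, $f_k$ is decided by a fair bit that $f_{\tilde k}$ does not read. Thus
$$\mu(f_k\ne f_{\tilde k})\ge\beta/(2J).\tag{2}$$
A hypothesis with error below $\beta/(4J)$ therefore reveals $k_R$ through its nearest concept. It suffices to show that learner 1 cannot guess $k_R$.

**One layer per round.** We give both learners both labels of all $2n$ labeled examples. Let $Z$ comprise these labels and learner 1's headers. Let $U_{j,l}$ be the column of values of $u_{j,l}$ over all examples, and let $B_j=U_{j,k_j}$ be the *planted* column of layer $j$.

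Write $\nu$ for the product law of columns given the headers under $\mu$, ignoring labels. The tuple $(Z,B,Z',B')$ is independent of $(k,k')$. Given this tuple and the targets, the unplanted columns are independent draws from $\nu$.

For $0\le r\le R$, let $V_r=(Z,B_{<r})$ and $W_r=(V_r,V'_{r-1})$, where $V'_{-1}$ is empty. Define
$$\kappa_r=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(B_{\ge r}\mid W_r)\,\big\|\,\nu\big),\qquad \kappa=\max_r\kappa_r,\qquad\xi=\frac{4(\kappa+\ln2)}{\ln N}.$$

We use the following change of measure. If $T\in[0,1]$ and $\mathbb E_{\mathbb Q}T\le N^{-1/4}$, then
$$\mathbb E_{\mathbb M}T\le\frac{4\,(\mathrm{KL}(\mathbb M\|\mathbb Q)+\ln 2)}{\ln N}.\tag{3}$$
Indeed, the Donsker–Varadhan inequality gives $s\,\mathbb E_{\mathbb M}T\le\mathrm{KL}(\mathbb M\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^{sT}$. Take $s=\frac14\ln N$ and use $e^{sT}\le1+e^sT$.

**Lemma 1.** *After $R$ rounds and at most $\sqrt N$ bits, learner 1 guesses $k_R$ with probability at most $(2R+1)\xi$.*

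*Proof.* Fix the protocol's coins. Number the rounds $0,\dots,R-1$, with messages $M_r=(a_r,a'_r)$.

Given $(Z,B)$, let $F_r$ be the probability that learner 1 sends $a_0,\dots,a_r$ when fed $a'_0,\dots,a'_{r-1}$. This probability is over $k$ and the unplanted columns. With $F_{-1}=1$, define two distributions of $a_r$:
$$\alpha_r=\frac{F_r}{F_{r-1}},\qquad\bar\alpha_r=\frac{\int F_r\,d\nu(B_{\ge r})}{\int F_{r-1}\,d\nu(B_{\ge r})}.$$
If a denominator vanishes, use any fixed distribution. Note that $\bar\alpha_r$ depends only on $V_r$ and $M_{<r}$. Let $T_r$ be the total variation distance between $\alpha_r$ and $\bar\alpha_r$. Define the primed versions symmetrically.

Let $\mathbb P$ be the real experiment. In experiment $\mathbb M$, learner 1 runs the protocol while learner 2's messages are drawn from $\bar\alpha'_r$. Let $\mathbb M'$ be its mirror image. Given $(Z,B,Z',B')$, the three transcript laws are, respectively,
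$$\prod_r\alpha_r\alpha'_r,\qquad\prod_r\alpha_r\bar\alpha'_r,\qquad\prod_r\bar\alpha_r\alpha'_r .$$

*Step 1: $\mathbb E_{\mathbb M}T_r\le\xi$.* Under $\mathbb M$, learner 2's messages before round $r$ use its data only through $V'_{r-1}$. Consider the law of $(W_r,B_{\ge r},k,U,M_{<r})$ under $\mathbb M$. Let $\mathbb Q_r$ be the same process with $B_{\ge r}$ drawn from $\nu$ given $W_r$. The KL divergence of the first law from $\mathbb Q_r$ is $\kappa_r$.

Put $\Pi=(M_{<r},a_r)$. Under $\mathbb Q_r$, the columns in layers $\ge r$ are independent given $W_r$. Also, $k_{\ge r}$ is uniform and independent of $(W_r,U,\Pi)$, and it is independent of $B_{\ge r}$ given $W_r$. Therefore
$$I(B_{\ge r};\Pi\mid W_r)\le I(B_{\ge r};\Pi\mid W_r,k_{\ge r})=\operatorname*{avg}_{l_r,\dots,l_R}I\big((U_{j,l_j})_{j\ge r};\Pi\mid W_r\big).$$

Group the index tuples into orbits under adding a common shift modulo $N$. The $N$ tuples of an orbit use disjoint columns. By independence, their informations sum to at most the entropy of $\Pi$, which is at most $\sqrt N$. So the average is at most $N^{-1/2}$.

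Under $\mathbb Q_r$, the law of $a_r$ given $(W_r,M_{<r})$ is $\bar\alpha_r$, because learner 2's factors cancel in Bayes' rule. Given $B_{\ge r}$ as well, it is $\alpha_r$. The chain rule gives $\mathbb E_{\mathbb Q_r}\mathrm{KL}(\alpha_r\|\bar\alpha_r)\le N^{-1/2}$. Pinsker's inequality gives $\mathbb E_{\mathbb Q_r}T_r\le N^{-1/4}$, and (3) completes the step. By symmetry, $\mathbb E_{\mathbb M'}T'_r\le\xi$.

*Step 2: $\mathbb P$ is close to $\mathbb M$.* All three transcript laws dominate
$$\prod_r\min(\alpha_r,\bar\alpha_r)\min(\alpha'_r,\bar\alpha'_r),$$
and the same holds for prefixes. In round $r$, this product retains a fraction $(1-T_r)(1-T'_r)$ of each prefix's mass. Its expected missing mass is thus at most
$$\sum_r\big(\mathbb E_{\mathbb M}T_r+\mathbb E_{\mathbb M'}T'_r\big)\le2R\xi.$$

Given $(Z,B,Z',B')$ and the transcript, $(k,U)$ has the same law under $\mathbb P$ and $\mathbb M$: its prior, conditioned on producing learner 1's messages. So the two probabilities of a correct guess differ by at most $2R\xi$.

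*Step 3.* Under $\mathbb Q_R$, defined as in Step 1, the guess is correct with probability $1/N$. By (3), it is correct under $\mathbb M$ with probability at most $\xi$. ∎

**Lemma 2.** *For $\theta>0$,*
$$\kappa\le2n\Big(R\theta\ln\frac e\theta+\beta\Big)+8Jm\Big(R\max_{1\le r<R}\frac{t_r^2}{t_{r-1}}+\frac{\beta t_R^2}{\theta t_{R-1}}\Big),$$
*where an empty maximum is $0$.*

*Proof.* The divergence $\kappa_r$ is a sum over examples, so consider a single example.

For a labeled example, the conditional law of $B_{\ge r}$ is $\nu$ conditioned on the label $Y$. The contribution is the conditional entropy of $Y$ given the header and $B_{<r}$. This is at most the entropy of $B$ given the header, which is at most $R\theta\ln(e/\theta)+\beta$.

For an unlabeled example, take expectations under $\mu\otimes\mu$ and put
$$\rho(a)=\sum_bL(a,b)\,\mu(Y'=b\mid V'_{r-1}),\qquad\bar\rho=\mathbb E[\rho(Y)\mid W_r].$$
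The true density of $W_r$ is $\bar\rho$, and the true conditional density of $B_{\ge r}$ is $\rho(Y)/\bar\rho$. Since KL divergence is at most chi-square divergence, the contribution is at most
$$\mathbb E\big[\mathrm{Var}(\rho(Y)\mid W_r)/\bar\rho\big].\tag{4}$$

For $r=0$ we have $\rho\equiv1$, so (4) vanishes. For $r\ge1$, the variance vanishes unless $B_{<r}=0$, in which case $Y\ge r$. Given any $V'_{r-1}$, the bit $B'_{r-1}$ equals 1 with probability at least $\theta q_{r-1}$, and this forces $Y'<r$. By (1),
$$\bar\rho\ge\theta t_{r-1}/(2J).$$

Let $\tilde Y$ be the least $j\ge r$ with $z_j=1$, or $J$ if there is none. It is determined by $W_r$. With probability at most $(R-r)\theta$, some $B_j$ with $r\le j<R$ differs from $z_j$. Otherwise $Y=\tilde Y$, unless $\phi=1$ and both are at least $R$. By (1),
$$\mathrm{Var}(\rho(Y)\mid W_r)\le\mathbb E\big[(\rho(Y)-\rho(\tilde Y))^2\mid W_r\big]\le4(R-r)\theta t_r^2+4\phi t_R^2 .$$
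Substitute into (4) and use $t_{r-1}\ge t_{R-1}$. ∎

**Choosing the parameters.** Let $c=c_0J^{-4}$ for a small universal $c_0>0$. Since $d\ge45J^2$, we have $\ln2\le d/(64J^2)$.

*Part (b).* Take $t_1=\dots=t_R$, $\theta=0$ and $\beta=c\min\{d/n,\tau/t_R\}$. Given all labels $Y'$, learner 1 can simulate learner 2's input, so communication adds nothing.

We bound the expected divergence of $B_R$ from $\nu$, given $Z$ and all $Y'$. A labeled example contributes at most $\beta$. For an unlabeled example, use (4) with $\rho(a)=L(a,Y')$. Since $s_R=s_J$, the variance vanishes unless $\phi=1$ and $Y,Y'\ge R$. In that case $0\le\rho(Y)\le t_R$, so variance divided by mean is at most $t_R$.

The total is at most $2n\beta+m\beta t_R\le3cd$. If $B_R$ were drawn from $\nu$, a guess of $k_R$ would succeed with probability $1/N$. By (3), it succeeds with probability less than $1/2$. Now (2) gives part (b).

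*Part (a).* Let $\epsilon'=\min\{d/n,\ \lambda\tau^{2-2^{1-R}}/\gamma^2\}$, so that $\epsilon_R\le\epsilon_\infty+\epsilon'$. By part (b), it remains to prove the bound with $\epsilon'$. For $j<R$, set
$$t_j=(c\tau)^{1-2^{-j}}.$$
If $t_{R-1}<2J\gamma$, then $\epsilon'\le(2J/c)\epsilon_\infty$ and part (b) suffices.

Otherwise the sequence is nonincreasing, and $t_r^2/t_{r-1}=c\tau$ for $1\le r<R$. Take
$$\theta=c\lambda,\qquad\beta=c\min\{d/n,\ \theta\tau t_{R-1}/t_R^2\}\ge\epsilon'/\mathrm{poly}(R).$$
We have $\ln(e/\theta)\le(2+\ln(1/c))\ln(en/d)$. For small enough $c_0$, Lemma 2 gives
$$\kappa\le\big(2R(2+\ln(1/c))+2+8J^2\big)\,cd\le d/(64J^2).$$
Hence $\xi\le1/(4J)$ and $(2R+1)\xi<1/2$. By Lemma 1 and (2), the error is at least $\beta/(4J)$ with probability above $1/2$. This holds on average over the targets, so it holds for some fixed targets. ∎

### A.2 Proof of Theorem 2

For $y\ne y'$, the labels incompatible with $y'$ have mass $0$ under $P_{y'}$ and at least $\gamma$ under $P_y$. Hence $\gamma\le\Gamma(y,y')\le2$. The next lemma bounds how much of this separation survives in predicted hints.

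**Lemma 3.** *Let $g:\mathcal X_1\to\mathcal Y_1\cup\{\bot\}$ have harm at most $\Delta$, where $\Delta>0$, and suppose $\Pr[g(X_1)\ne Y_1]\le\pi/4$. Let $Q_y$ be the law of $g(X_1)$ given $Y_2=y$. Then*
$$\mathrm{Hel}(Q_y,Q_{y'})\ge\frac1{64}\cdot\frac{\Gamma(y,y')^2}{\Gamma(y,y')+8\Delta/\pi^2}.$$

*Proof.* Let $p$ be the law of $Y_1$, and treat distributions as row vectors. For $a,z\in\mathcal Y_1$, put $A_{az}=\Pr[g(X_1)=z\mid Y_1=a]$. Let $F$ be the off-diagonal part of $A$.

The Markov condition gives $Q_y=P_yA$ on $\mathcal Y_1$. The error assumption gives $A_{aa}\ge3/4$, row sums of $F$ at most $1/4$, and $pF\le p/4$ entrywise.

With $L(a,y)=P_y(a)/p_a$, we have
$$\Gamma(a,z)=\sum_y\Pr[Y_2=y]\Big(\sqrt{L(a,y)}-\sqrt{L(z,y)}\Big)^2.$$
The harm is $\sum_{a,z}p_aF_{az}\Gamma(a,z)$. So for each $y$ and $z$,
$$\sum_ap_aF_{az}\Big(\sqrt{L(a,y)}-\sqrt{L(z,y)}\Big)^2\le\Delta/\pi.$$
The inequality $u\le2v+2(\sqrt u-\sqrt v)^2$ now yields
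$$(P_yF)_z\le P_y(z)/2+2\Delta/\pi.$$

Set $\delta=P_y-P_{y'}$, $s=P_y+P_{y'}$, $\Delta'=8\Delta/\pi^2$ and $w=s+\Delta'p$. Since $p_z\ge\pi$, the last display gives $sF\le w/2$. Thus $wF\le w$ and $sA\le2w$.

Use the norm $\|v\|^2=\sum_av_a^2/w_a$. By Cauchy–Schwarz,
$$\|\delta F\|^2\le\sum_z\frac{(wF)_z}{w_z}\sum_a\frac{\delta_a^2F_{az}}{w_a}\le\tfrac14\|\delta\|^2.$$
Hence $\|\delta A\|\ge(\frac34-\frac12)\|\delta\|$. Since $(\sqrt u-\sqrt v)^2\ge(u-v)^2/(2(u+v))$ and $sA\le 2w$,
$$\mathrm{Hel}(Q_y,Q_{y'})\ge\tfrac14\|\delta A\|^2\ge\tfrac1{64}\|\delta\|^2.$$

Finally, let $e_a=(\sqrt{P_y(a)}-\sqrt{P_{y'}(a)})^2$. Then $e_a\le s_a$ and $\delta_a^2\ge e_as_a$. Using Cauchy–Schwarz once more,
$$\|\delta\|^2\ge\sum_a\frac{e_a^2}{e_a+\Delta'p_a}\ge\frac{\Gamma(y,y')^2}{\Gamma(y,y')+\Delta'}.\qquad∎$$

**Initialization.** Fix one learner. Let $v_t(x)$ be the vote share of the true label after $t$ labeled examples. On the next labeled example, $v_t$ is the fraction of consistent concepts that survive. These fractions have product at least $e^{-d}$. So $\mathbb E_X[-\ln v_t(X)]$ has mean at most $d/n$ over $t$ and the sample, and is at most $\zeta$ with probability at least $39/40$.

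Outside $G$, the loss $-\ln v_t$ exceeds $\sqrt\zeta$. At a mistake of $h^0$ inside $G$, it is at least $\frac12\ln(1/\zeta)$. Therefore
$$\Pr[X\notin G]\le\sqrt\zeta,\qquad\Pr[X\in G,\ h^0\ne f]\le\eta_0\le\zeta.$$

We need three more events.

- The target is shortlisted. By Markov's inequality, this fails with probability at most $1/40$.
- Every concept fitting the labels has error at most $2d/n\le\zeta$. This fails with probability at most $e^{-d}$.
- Every shortlisted $h$ has $\Pr[X\in G,\ h\ne h^0]\le80\eta_0+16\tau$. By Chernoff and union bounds, this fails with probability at most $e^{-d}$.

Call $h$ with its values outside $G$ replaced by $\bot$ the *censored* version of $h$. On these events, every $h^r$ satisfies
$$\Pr[X\in G,\ h^r\ne f]\le\eta:=\min\{\zeta,\ 81\eta_0+16\tau\}=O(\lambda+\tau).$$
Its censored version differs from the true label with probability at most $\sqrt\zeta+\zeta\le\pi/4$.

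**One round.** Consider learner 2, receiving the values of a censored hypothesis $g$. Maximizing empirical mutual information is the same as maximizing the likelihood $\prod\hat Q_{h(x_2)}(g(x_1))$ over shortlisted $h$ and conditional probability tables $\hat Q$. The best table consists of empirical frequencies, so it belongs to a fixed set of at most $(m+1)^{K(K+1)}$ tables. The maximum is at least the likelihood of $(f_2,Q)$.

Condition on the labeled data and both learners' choices of $t$, and fix a triple $(g,h,\hat Q)$. Given $X_2$, the symbol $g(X_1)$ has law $Q_{Y_2}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $(h,\hat Q)$ matches or beats $(f_2,Q)$ with probability at most
$$\exp\Big(-\frac m2\,\mathbb E\,\mathrm{Hel}(Q_{Y_2},\hat Q_{h(X_2)})\Big).$$

There are at most $e^d+1$ choices of $g$ and $e^d$ choices of $h$, and $m\le e^d$. By a union bound, except with probability $e^{-d}$, the maximizer in every round satisfies
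$$\mathbb E\,\mathrm{Hel}(Q_{Y_2},\hat Q_{h(X_2)})=O(K^2\tau).$$
The total failure probability for both learners is at most $2(2/40+3e^{-5})<1/4$.

Each event $\{Y_2=h(X_2)=y\}$ has probability at least $\pi/2$. Hence $\mathrm{Hel}(Q_y,\hat Q_y)=O(K^2\tau/\pi)$ for every $y$. The triangle inequality for $\sqrt{\mathrm{Hel}}$ gives $\mathbb E\,\mathrm{Hel}(Q_{Y_2},Q_{h(X_2)})=O(\tau/\pi^3)$.

Let $\sigma=C\tau/\pi^5$ for a large universal $C$. Let $\Delta_r$ be the maximum of $\sigma$ and the harms of the censored $h_1^r$ and $h_2^r$. For either task, write $\Gamma_r=\Gamma(Y,h^r(X))$. By Lemma 3,
$$\mathbb E\,\frac{\Gamma_r^2}{\Gamma_r+\Delta_{r-1}}\le\sigma.\tag{5}$$
Since $\Gamma_r\ge\gamma$ at every mistake,
$$\mathrm{err}(h^r)\le\frac\sigma\gamma+\frac{\sigma\Delta_{r-1}}{\gamma^2}.\tag{6}$$

**Iterating.** Let $x$ be the harm of the censored $h^r$. Cauchy–Schwarz on the event $\{X\in G,\ h^r\ne f\}$, together with (5), gives $x^2\le\sigma(x+\eta\Delta_{r-1})$. Therefore
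$$\Delta_r\le\sigma+\sqrt{\sigma\eta\Delta_{r-1}}.\tag{7}$$
Since $\Delta_0\le\sigma+2\eta$ and $\eta\le1$, induction gives $\Delta_r\le4\sigma+4\eta\sigma^{1-2^{-r}}$.

The error is always at most $2d/n$, which proves the theorem if $\sigma>\gamma$. If $\sigma\le\gamma$, then (6) gives
$$\mathrm{err}(h^R)\le\frac{5\sigma}\gamma+O(\lambda+\tau)\,\frac{\sigma^{2-2^{1-R}}}{\gamma^2}.$$
Here $\tau\sigma^{2-2^{1-R}}/\gamma^2\le\sigma^2/\gamma^2\le\sigma/\gamma$. This proves the bound $\mathrm{poly}(1/\pi)\,\epsilon_R$.

**Reaching the one-sided rate.** We may again assume $\sigma\le\gamma$. If $R\ge1+\log_2\log_2(2/\gamma)$, then $\gamma^{-2^{1-R}}\le2$. Since $\tau\le\gamma$ and $\lambda\le1$, this gives $\epsilon_R\le3\epsilon_\infty$.

Now let $R\ge2K$. Take a minimum spanning tree of each label set, with edge weights $\Gamma$. The two trees have at most $2K-2$ edges. If $\omega$ is the largest weight on the tree path from $y$ to $y'$, then
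$$\omega\le\Gamma(y,y')\le K^2\omega.$$
The first inequality holds by minimality, and the second because $\sqrt\Gamma$ is a metric.

Let $\omega_r$ be the largest weight in either tree that is strictly below $\Delta_{r-1}/(2K^2)$, or $0$ if there is none. By (5), mistakes with $\Gamma_r\ge\Delta_{r-1}/(2K^2)$ contribute at most $(1+2K^2)\sigma$ to the harm. The others have $\Gamma_r\le K^2\omega_r$. With $\Delta^*=2(1+2K^2)\sigma$, we obtain
$$\Delta_r\le\Delta^*/2+K^2\omega_r.$$

If $\Delta_r>\Delta^*$, then $\omega_r>0$ and $\Delta_r\le2K^2\omega_r$, so $\omega_{r+1}<\omega_r$. There are too few edges for this to happen at all of $r=1,\dots,2K-1$. Once $\Delta_r\le\Delta^*$, (7) keeps it so. Hence $\Delta_{R-1}\le\Delta^*$, and (6) bounds the error by $O(K^2\sigma/\gamma)$. ∎

### A.3 Proofs of the corollaries

**Corollary 1.** Both $d/n$ and $\lambda$ are constants. For $m\ge d$,
$$\epsilon_R=\Theta\Big(\min\big\{1,\ \tau/\gamma+(\tau^{1-2^{-R}}/\gamma)^2\big\}\Big).$$
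Since $\tau\le\tau^{1-2^{-R}}$, this reaches a given small constant at $\tau^{1-2^{-R}}=\Theta(\gamma)$, which is the stated sample size. The assumption on $d$ ensures that $m\le e^d$ and that our protocol meets the communication limit. Apply Theorems 1 and 2. ∎

**Corollary 2.** Use the notation of Appendix A.1. For a large integer $T$, give the learners independent tables $\psi,\psi'$, each listing $T$ independent draws from $\mu$. The new views are indices in $[T]$, and the classes are $\{f_k\circ\psi\}$ and $\{f_k\circ\psi'\}$. To generate an example, draw the labels from $P$, then draw each index uniformly among those with the required label.

With probability tending to 1 as $T\to\infty$, this instance is admissible and every index has probability at least $1/(2T)$. Also, by (2), concepts with different $k_R$ differ on at least a $\beta/(3J)$ fraction of indices. Error below $\beta/(12J)$ then reveals $k_R$.

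The learners of Appendix A.1 can simulate this experiment without communicating. They draw all sample indices uniformly using shared randomness. Each places its own views at its indices and fills the rest of its table privately from $\mu$. The probability of a repeated index tends to 0.

Compare both experiments with independent tables and uniform indices. When the indices are distinct, the simulation has density $\prod P(Y,Y')/(p_Yp_{Y'})$, with the product over examples. The new experiment has the same density with $p$ replaced by the label frequencies in the two tables. These frequencies converge to $p$, so the total variation distance tends to 0.

The guessing probabilities in Appendix A.1 are bounded by a number strictly below $1/2$. They therefore remain below $1/2$ for large $T$, and averaging gives a fixed hard pair of tables and targets. ∎

## References

- A. Auddy, T. T. Cai and A. Chakraborty. 2026. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
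- M.-F. Balcan, A. Blum and Y. Mansour. 2013. Exploiting ontology structures and unlabeled data for learning. *ICML*.
- M.-F. Balcan, A. Blum and K. Yang. 2004. Co-training and expansion: Towards bridging theory and practice. *NIPS*.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *JCSS*.
- S. Becker and G. Hinton. 1992. Self-organizing neural network that discovers surfaces in random-dot stereograms. *Nature*.
- A. Blum and T. Mitchell. 1998. Combining labeled and unlabeled data with co-training. *COLT*.
- T. Cour, B. Sapp and B. Taskar. 2011. Learning from partial labels. *JMLR*.
- Y. Dagan and O. Shamir. 2018. Detecting correlations with little memory and communication. *COLT*.
- S. Dasgupta, M. Littman and D. McAllester. 2001. PAC generalization bounds for co-training. *NIPS*.
- H. Daumé III. 2008. Cross-task knowledge-constrained self training. *EMNLP*. arXiv:0907.0784.
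- Y. Freund, Y. Mansour and R. Schapire. 2004. Generalization bounds for averaged classifiers. *Annals of Statistics*.
- D. Kane, R. Livni, S. Moran and A. Yehudayoff. 2019. On communication complexity of classification problems. *COLT*.
- L.-P. Liu and T. Dietterich. 2014. Learnability of the superset label learning problem. *ICML*.
- D. McAllester. 2018. Information theoretic co-training. arXiv:1802.07572.
- N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing*.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics*.
- K. Wang, Q. Ning and D. Roth. 2020. Learnability with indirect supervision signals. *NeurIPS*.
- K. Wang, E. Tsamoura and D. Roth. 2023. On learning latent models with multi-instance weak supervision. *NeurIPS*.
- W. Wang and Z.-H. Zhou. 2017. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403.
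- W. H. Wong and X. Shen. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.
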